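\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Multi-Agent Best Arm Identification from Local Winners:\\ Impossibility and a Sharp Speedup in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-budget best-arm identification in a $d$-dimensional Gaussian linear bandit, where $H$ groups of agents work separately and each reports its estimated best arm to a server. Agrawal and Blanco combine these local winners by a vote, and their error bound does not improve with $H$. We show that no other server rule repairs this. Up to a budget within a $\log\log K$ factor of the one that suffices for a single group, where $K$ is the number of arms, there are two instances with different best arms on which the reports of their groups have arbitrarily close distributions. We then determine what is possible when each group uses a non-adaptive design and reports its least-squares winner. For fixed $d\ge3$ and $K\ge d+2$, the optimal worst-case speedup, over all designs and server rules, is $\Theta(H^{2/(d-1)})$. Such winners therefore give linear speedup exactly in dimension at most three. The upper bound rests on a sharp inequality, uniform over arm sets, for the law of the maximizer of a Gaussian linear function.
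\end{abstract}

\section{Introduction}
In fixed-budget best-arm identification, a learner has a prescribed number of arm pulls and must then name the arm of highest mean \cite{karnin}. In a \textit{stochastic linear bandit}, the $K$ arms are vectors in $\R^d$ and their means are a linear function of these vectors. When many agents face the same instance, one hopes that each of them needs only a small share of the pulls.\\

\noindent Agrawal and Blanco \cite{AB} give two algorithms for $M$ agents with $T$ pulls each. In \textsc{MaLinBAI-Star}, a center pools the data and halves the set of active arms in every round. Its error exponent is of order at least $MT\Delta_{\min}^2/(d\log K)$, where $\Delta_{\min}$ is the smallest gap. In \textsc{MaLinBAI-Gen}, a dominating set splits the network into stars. The hub of each star runs the first algorithm, and a server takes a plurality vote over the local winners. The proved exponent is then of order $T\Delta_{\min}^2/(d\log K)$, with no gain from the number of hubs.\\

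\noindent If each hub is usually right, the vote does amplify its confidence. The purpose of collaboration, however, is to succeed at budgets where a single hub cannot. In this paper, we ask how much a server can learn from local winners in that regime, if it may process them in any way. For the hubs of \cite{AB}, we show that in the worst case it learns essentially nothing. For hubs that eliminate no arms, it can always recover the best arm, and we find the exact rate.\\

\noindent\textbf{Related work:} Successive halving is due to \cite{karnin}, and versions with G-optimal designs appear in \cite{azizi,YT}. For unstructured bandits, \cite{hillel} shows that one communication step gives speedup $\sqrt M$ up to logarithms, and \cite{tao} treats several rounds. Collaborative pure exploration with linear or kernel structure is studied in \cite{du,wang}. In these algorithms the agents exchange reward statistics. In ours, as in \textsc{MaLinBAI-Gen} and the baseline MA-OD-LinBAI of \cite{AB}, the server sees only winners.\\

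\noindent It is well known that plurality suffers from vote splitting \cite{tideman} and can be statistically inefficient \cite{CPS}. Our lower bounds hold for every aggregation rule. The law of a least-squares winner is a random-coefficient probit model \cite{HW}. Recovering utilities from choice probabilities is a classical inverse problem \cite{HM}, which can be phrased as optimal transport \cite{CGS}. Finite-sample results include \cite{SG}, for independent noise, and \cite{CDFM}, for correlated probit. In both, the learner observes choices from subsets of the alternatives. The closest analytic result that we know is the stability theorem of Delalande and M\'erigot \cite{DM}, which bounds the \emph{variance} of a difference of transport potentials. Our inequality (\ref{eq:poincare}) is a Gaussian analogue of it. Variance bounds give little weight to an arm that rarely wins, and the best arm may be such an arm, so we need a pointwise estimate. Its proof uses truncation at levels in the style of De Giorgi. Our server rule is a minimum-distance estimator in the manner of \cite{yatracos}.\\

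\noindent\textbf{Main Contributions:} Let hub $i\in[H]$ have $m_i$ agents, and put $\eps_i=\Delta_{\min}\sqrt{m_iT/d}$.
\begin{itemize}
\item For the hubs of \textsc{MaLinBAI-Gen}, with blocks of equal size $m$, every server rule has worst-case error arbitrarily close to $1/2$ or larger at $mT\Delta_{\min}^2\asymp d\log K$, whatever the number of hubs. The error of the plurality vote tends to one as $H$ grows (Theorem \ref{thm:halving}).
\item If the hubs report least-squares winners from arbitrary non-adaptive designs, every server rule has worst-case error at least $\frac12\prod_i(1-(2\eps_i)^{d-1})_+$. The bound extends to ranked lists and to MA-OD-LinBAI (Theorem \ref{thm:lower}).
\item With a G-optimal design, our server rule \textsc{WinnerFit} has an error exponent of order $\sum_i\eps_i^{\max\{2,d-1\}}$ on every arm set when all $\eps_i\le1$ (Theorem \ref{thm:upper}). For small $\eps_i$, this exponent is optimal up to a factor depending only on $d$.
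\end{itemize}

\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A^2=x^\top Ax$. The Euclidean norm is $\|x\|$, and $B(x,r)$ is an open ball. The standard basis is $e_1,\dots,e_d$, with sum $\one$. The standard normal distribution function is $\Phi$. Throughout, $\kappa=\max\{2,d-1\}$.

\section{Problem Formulation}\label{sec:problem}
An instance consists of a known set $\A\subset\R^d$ of $K$ arms, with $d,K\ge2$, and an unknown $\theta\in\R^d$. A pull of $a$ returns $\ip{\theta}{a}$ plus independent $\mathcal N(0,1)$ noise. Our lower bounds therefore apply to the sub-Gaussian model of \cite{AB}. The best arm $a^*$ is unique, and $\Delta_{\min}=\min_{a\ne a^*}\ip{\theta}{a^*-a}$.\\

\noindent The agents are divided into $H$ blocks, for example by a dominating set partition. Each agent has budget $T$, so the hub of block $i$ directs $m_iT$ pulls. The blocks act independently, and at the end each hub sends one report. A \emph{server rule} is any randomized map from the reports to $\A$. It may depend on the arm set, the budget and the block sizes. It errs if its output is not $a^*$.

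\subsection{Preliminaries}
A design is a distribution $\pi$ on arms, with matrix $V(\pi)=\sum_a\pi(a)aa^\top$. As in \cite{AB}, we do not round the numbers of pulls. Thus $N$ pulls allocated by $\pi$ give the least-squares estimate
\begin{equation}\label{eq:ols}
\hat\theta\sim\mathcal N\big(\theta,(NV(\pi))^{-1}\big),
\end{equation}
understood on the span of the arms in use. A G-optimal design minimizes $\max_a\|a\|^2_{V(\pi)^{-1}}$, and the minimum is the dimension of that span \cite{KW}. We consider two kinds of hubs.\\

\noindent\textit{Halving hub:} This is the hub of \textsc{MaLinBAI-Gen}, with the designs computed exactly and $K$ a power of two. There are $\log_2K$ rounds. In each, the hub allocates $m_i\lfloor T/\log_2K\rfloor$ pulls by a G-optimal design on the active arms. It keeps the half with the largest estimates, computed from that round alone. It reports the last arm and the variance of that arm's last estimate.\\

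\noindent\textit{One-shot hub:} Here $\A$ spans $\R^d$. The hub allocates all $m_iT$ pulls by one design with invertible $V(\pi)$. It reports the arm that maximizes $\ip{\hat\theta}{a}$. The variance of this arm's estimate is known to the server.

\section{Lower Bound for Halving Hubs}\label{sec:halving}
In this section, we construct instances on which the reports of halving hubs conceal the best arm. The design in a round depends on which bad arms are still active. We arrange that a surviving bad arm makes the estimate of the second-best arm very accurate. That arm then escapes a round in which the best arm is at risk. For a suitable gap, this advantage exactly offsets its lower mean.\\

\noindent Let all blocks have size $m$. Let $n$ be a power of two with $3n\le d$, let $K\ge2d$, and put $N=m\lfloor T/\log_2K\rfloor$ and $\sigma=\sqrt{n/N}$. For $L\ge2$, the arm set consists of
\begin{itemize}
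\item the \emph{contenders} $e_1,\dots,e_{3n}$ and the \emph{helpers} $-Le_1,-Le_2$;
\item $n-1$ \emph{fillers} $-\ell e_3$, with distinct $\ell\in(0,1)$;
\item $K-4n-1$ \emph{padding arms} $-\ell e_3$, with distinct $\ell\in[2L,3L]$.
\end{itemize}
For $\gamma\in[0,1]$ and $\delta>0$, let
\[
\theta(\delta)=\sigma\,(L+\gamma+\delta,\;L+\gamma,\;L,\dots,L).
\]
The best arm is $e_1$, and $\Delta_{\min}=\delta\sigma$.\\

\noindent We compare the hub with the following \emph{race} among the contenders. In round $0$, they receive independent Gaussian scores with means $(\gamma+\delta,\gamma,0,\dots,0)$ and variances $(3,3/L^2,3,\dots,3)$, and the top $2n$ survive. In round $r\ge1$, the survivors receive fresh scores with the same means and variance $2^{2-r}$, and the top half survive. Let $q_j(\delta)$ be the probability that $e_j$ is the last survivor.

\begin{lemma}\label{lem:reduce}
Let $0<\delta_0\le\min\{\delta,1\}$. Under $\theta(\delta)$, the report of a halving hub is within total variation distance $4K\exp\{-L^2\delta_0^2/54\}$ of the pair formed by the winner of the race and the constant $2/N$.
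\end{lemma}

\begin{lemma}\label{lem:race}
There are absolute constants $\delta_0,c_0\in(0,1]$ and $L_0,n_0\ge2$ with the following property. If $n=1$ or $n\ge n_0$, there is $\gamma\in[0,1]$ such that, for all $L\ge L_0$,
\[
q_2(\delta_0)\ge q_1(\delta_0)+c_0\qquad\text{and}\qquad q_1(10)>1/2 .
\]
\end{lemma}

\noindent Lemma \ref{lem:reduce} holds because the other arms leave in a predictable order. Lemma \ref{lem:race} uses the fact that, for large $n$ and $L$ and small $\gamma$ and $\delta$, round $0$ removes $e_1$ with probability about $1/3$ and almost never removes $e_2$. Both are proved in Appendix \ref{app:halving}.

\begin{theorem}\label{thm:halving}
There is an absolute constant $c>0$ such that the following holds. Let $d\ge3$, let $K\ge2d$ be a power of two, and let $m\ge1$, $T\ge\log_2K$ and $\beta\in(0,1)$. There are $K$ arms in $\R^d$ and parameters $\theta,\theta',\theta''$, each with
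\[
mT\Delta_{\min}^2\ge c\,d\log K,
\]
such that, for any number $H$ of halving hubs with blocks of size $m$:
\begin{enumerate}
\item every server rule has $\Pr[Error]\ge(1-H\beta)/2$ under $\theta$ or under $\theta'$;
\item \textsc{MaLinBAI-Gen} has $\Pr[Error]\ge1-e^{-cH}$ under $\theta''$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the largest power of two $n\le d/3$, and replace it by $1$ if it is below $n_0$. Then $n\ge d/(6n_0)$. Take $\gamma$ from Lemma \ref{lem:race}. Choose $L\ge L_0$ so that the distance in Lemma \ref{lem:reduce} is at most $\min\{\beta/2,c_0/4\}$. For every $\delta\ge\delta_0$,
\[
mT\Delta_{\min}^2=mT\delta^2n/N\ge\delta_0^2\,d\log_2K/(6n_0).
\]

The function $q_1-q_2$ is continuous, negative at $\delta_0$ and positive at $10$. It therefore vanishes at some $\delta^*\in(\delta_0,10)$. Let $\theta=\theta(\delta^*)$, and obtain $\theta'$ by exchanging the first two coordinates. This exchange preserves the arm set and changes the best arm. It also preserves the law of the winner of the race, since $q_1(\delta^*)=q_2(\delta^*)$. By Lemma \ref{lem:reduce}, the laws of one report under $\theta$ and $\theta'$ are within distance $\beta$. The laws of all $H$ reports are within $H\beta$, and Lemma \ref{lem:tools}(a) gives the first claim.

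Under $\theta''=\theta(\delta_0)$, a hub reports $e_2$ with probability at least $c_0/2$ higher than $e_1$. The vote can return $e_1$ only if $e_1$ is reported at least as often as $e_2$. By Hoeffding's inequality, this has probability at most $e^{-Hc_0^2/8}$.
\end{proof}

\noindent\textit{\textbf{Remark:} By Theorem 1 of \cite{AB}, a single hub succeeds with probability $3/4$ once $mT\Delta_{\min}^2\ge Cd\log K\log\log K$. So no number of hubs and no server rule can lower this worst-case budget by more than a factor $O(\log\log K)$. The construction does not need large rewards. For $\beta=1/(10H)$ we may take $L^2=O(\log(KH))$, and then all means lie in $[-1,1]$ once $N\ge Cd\log^2(KH)$.}

\section{Lower Bound for One-Shot Hubs}\label{sec:lower}
The previous example exploits the dependence of the design on the data. We now show that winners lose much information under every fixed design as well. We even allow each hub to report its $k$ highest-ranked arms, in order.\\

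\noindent Let $0<\Delta\le1$ and $o=\one/d$, and fix $k$ distinct numbers $\ell_1,\dots,\ell_k\in[0.9,1]$. The arms are the $kd$ \emph{decoys} $o+\ell_s(e_j-o)$, for $s\in[k]$ and $j\in[d]$, and two arms $a_\pm$. These two arms and the two parameters are
\[
a_\pm=\Big(1\pm\frac{\Delta}{10d}\Big)o,\qquad\theta_\pm=\pm10d\,\one .
\]
Under $\theta_\pm$, all decoys have mean $\pm10d$, the best arm is $a_\pm$, and $\Delta_{\min}=\Delta$. The best arm can win only if the estimation error is small in all $d-1$ directions orthogonal to $\one$.

\begin{lemma}\label{lem:smallball}
Let $\pi$ be any design on these arms with invertible $V(\pi)$. Let $N\ge1$ and $\xi\sim\mathcal N(0,(NV(\pi))^{-1})$, and put $\bar\xi=\ip{o}{\xi}$ and $\Gamma=\max_j\xi_j-\bar\xi$. Then
\[
\Pr\Big[0.9\,\Gamma\le\Delta\Big(1+\frac{|\bar\xi|}{10d}\Big)\Big]\le\Big(2\Delta\sqrt{N/d}\Big)^{d-1}.
\]
\end{lemma}
\noindent The proof, in Appendix \ref{app:lower}, multiplies the volume of a simplex by a bound on the Gaussian density that holds for all designs.

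\begin{theorem}\label{thm:lower}
Suppose that each one-shot hub uses an arbitrary design and reports its top $k$ arms in order. On the above set of $kd+2$ arms, every server rule has, under $\theta_+$ or under $\theta_-$,
\[
\Pr[Error]\ge\frac12\prod_{i=1}^H\big(1-(2\eps_i)^{d-1}\big)_+,\qquad\text{where }\eps_i=\Delta\sqrt{m_iT/d}.
\]
\end{theorem}
\begin{proof}
By (\ref{eq:ols}), we may give a hub the same error $\xi=\hat\theta-\theta_\pm$ under both parameters. Subtracting $\ip{\hat\theta}{o}$ from all its estimates does not change their order. The estimate of a decoy becomes $\ell_s(\xi_j-\bar\xi)$, under either parameter. The estimates of $a_\pm$ become at most $\Delta(1+|\bar\xi|/(10d))$.

Outside the event in Lemma \ref{lem:smallball}, at least $k$ decoys beat both $a_+$ and $a_-$. The report is then the same under the two parameters. The hubs are independent, so all reports agree with probability at least $\prod_i(1-(2\eps_i)^{d-1})_+$. Lemma \ref{lem:tools}(a) completes the proof.
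\end{proof}

\noindent For example, take $k=1$ and all $\eps_i=1/4$. Error $1/4$ then requires at least $2^{d-2}$ hubs. If the hubs used a G-optimal design and pooled their data, the error would be at most $Ke^{-H/128}$, and $O(\log d)$ hubs would suffice.\\

\noindent\textit{\textbf{Remark:} The bound also holds for hubs that run OD-LinBAI \cite{YT}. Its first phase uses a fixed design and keeps $k=\lceil d/2\rceil$ arms. Outside the event in Lemma \ref{lem:smallball}, the same decoys survive this phase under both parameters. In every later phase, the estimate of each active decoy is $\pm10d$ plus an error that we may again take to be common. The outputs then agree. Hence no change of the aggregation rule lets MA-OD-LinBAI escape Theorem \ref{thm:lower}.}

\section{Algorithm for One-Shot Hubs}\label{sec:upper}
In this section, we describe \textsc{WinnerFit}, which attains the exponent $d-1$ of Theorem \ref{thm:lower} on every arm set when $d\ge3$. The server cannot simply count votes, since the best arm may be the one that wins least often. It instead fits a parameter to the frequencies with which the winners fall in half-spaces.\\

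\noindent Let $\mathcal S$ be the family of sets $\{a\in\A:\ip{w}{a}>s\}$, for $w\in\R^d$ and $s\in\R$. For distributions $p,q$ on $\A$, define the pseudometric
\[
\dist(p,q)=\max_{S\in\mathcal S}\big|\sqrt{p(S)}-\sqrt{q(S)}\big|.
\]
Suppose that there are $J$ distinct block sizes, and that $H_j$ hubs have the $j$th size. Let $\hat p_j$ be the empirical distribution of their reports. Let $p_{j,\vartheta}$ be the law of one such report under the parameter $\vartheta$. The pseudocode is given in Algorithm \ref{alg:fit}. It does not use $\Delta_{\min}$.

\begin{algorithm}[H]
\caption{\textsc{WinnerFit}}\label{alg:fit}
\begin{algorithmic}[1]
\State \textbf{Input:} arm set $\A$, budget $T$, block sizes $m_1,\dots,m_H$
\State Fix a design $\pi$ with $\max_{a\in\A}\|a\|^2_{V(\pi)^{-1}}\le2d$
\For{$i\in[H]$}
\State Hub $i$ allocates $m_iT$ pulls by $\pi$ and reports its least-squares winner
\EndFor
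\State Server forms $\mathcal L(\vartheta)=\big(\sum_{j=1}^JH_j\dist(\hat p_j,p_{j,\vartheta})^2\big)^{1/2}$
\State Server picks $\tilde\theta$ with $\mathcal L(\tilde\theta)\le\inf_\vartheta\mathcal L(\vartheta)+1$
\State Server outputs an arm that maximizes $\ip{\tilde\theta}{a}$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Communication cost:} Each agent exchanges one pair of messages with its hub, and each hub sends one arm index to the server. This makes $O(M)$ messages.\\

\noindent The next lemma is our main technical result. For $x\in\R^d$, let $p_x$ be the law of the arm that maximizes $\ip{x+g}{a}$, where $g\sim\mathcal N(0,I_d)$.

\begin{lemma}\label{lem:sep}
There is $b_d>0$, depending only on $d$, with the following property. Let $\A$ be a finite subset of the closed unit ball of $\R^d$, and let $0<\eps\le1$. Suppose that $\ip{u}{a^*-a}\ge\eps$ for all arms $a\ne a^*$, and that some arm other than $a^*$ maximizes $\ip{v}{a}$. Then
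\[
\dist(p_u,p_v)^2\ge b_d\,\eps^{\kappa}.
\]
\end{lemma}

\noindent The constant does not depend on the number of arms, on their spacing, or on $\|u\|$ and $\|v\|$. The proof, in Appendix \ref{app:upper}, examines the cone of estimates whose winner lies in a half-space with normal $u-v$. If this cone contains a suitable thin box, an inequality for second differences of convex functions separates the two laws. If not, log-concavity shows that its probability grows by a definite factor from $v$ to $u$.

\begin{theorem}\label{thm:upper}
There is $c_d>0$, depending only on $d$, such that on every instance \textsc{WinnerFit} has
\[
\Pr[Error]\le(2K)^{(d+1)J}\exp\Big\{-c_d\sum_{i=1}^H\min\{\eps_i,1\}^{\kappa}\Big\},\qquad\text{where }\eps_i=\Delta_{\min}\sqrt{m_iT/d}.
\]
\end{theorem}
\begin{proof}
For hub $i$, replace each arm $a$ by $V(\pi)^{-1/2}a/\sqrt{2d}$ and each parameter $\vartheta$ by $\sqrt{m_iT}\,V(\pi)^{1/2}\vartheta$. The arms now lie in the unit ball, the estimation error is standard normal, and the gap under $\theta$ is $\eps_i/\sqrt2$. The family $\mathcal S$ is unchanged. If the output is wrong, Lemma \ref{lem:sep} gives
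\[
\sum_jH_j\dist(p_{j,\theta},p_{j,\tilde\theta})^2\ge x^2,\qquad\text{where }x=\Big(2^{-\kappa/2}b_d\sum_i\min\{\eps_i,1\}^\kappa\Big)^{1/2}.
\]
By the triangle inequality, an error implies $x\le\mathcal L(\theta)+\mathcal L(\tilde\theta)\le2\mathcal L(\theta)+1$.

The variables $X_j=H_j\dist(\hat p_j,p_{j,\theta})^2$ are independent and sum to $\mathcal L(\theta)^2$. By Lemma \ref{lem:tools}(b), $\Pr[X_j>y]\le2|\mathcal S|e^{-y}$. Integration gives $\E e^{X_j/2}\le1+2|\mathcal S|\le3|\mathcal S|$. By Markov's inequality and $(x-1)_+^2\ge x^2/2-1$,
\[
\Pr[Error]\le(3|\mathcal S|)^Je^{-(x-1)_+^2/8}\le(4|\mathcal S|)^Je^{-x^2/16}.
\]
Finally, $4|\mathcal S|\le(2K)^{d+1}$ by Lemma \ref{lem:tools}(c).
\end{proof}

\noindent\textit{\textbf{Remark:} Fix $d\ge3$ and $K\ge d+2$, and consider all instances with at most $K$ arms and gap at least $\Delta$, where $\Delta\le1$. Let the blocks have equal size $m$, with $\eps=\Delta\sqrt{mT/d}\le1/4$. By Theorems \ref{thm:lower} and \ref{thm:upper}, the number of one-shot hubs that is necessary and sufficient for error $\alpha\le1/4$ is}
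\[
H=\Theta\big(\eps^{-(d-1)}\log(1/\alpha)\big).
\]
\textit{Since $T$ is proportional to $\eps^2$, the optimal speedup from $H$ hubs is $\Theta(H^{2/(d-1)})$. For $d\le3$, Theorem \ref{thm:upper} gives speedup of order $H$, as with pooled data. For $d\ge4$ and all $\eps_i\le1/4$, the optimal exponent is proportional to $\sum_im_i^{(d-1)/2}$, so the choice of the dominating set partition matters.}

\section{Conclusion and Future Work}
We have determined how far the aggregation step of \textsc{MaLinBAI-Gen} can be improved. With halving hubs of equal size, no server rule lowers the worst-case budget by more than a factor $O(\log\log K)$. With one-shot hubs, the optimal speedup in a fixed dimension $d\ge2$ is $H^{\min\{1,2/(d-1)\}}$.\\

\noindent Our lower bounds concern reports of winners, and do not limit hubs that encode other statistics in their messages. It remains open whether some adaptive elimination rule has winners that give linear speedup in every dimension. Our upper bound uses Gaussian noise, and we have not optimized $c_d$ or the running time of the server.

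\appendix

\section{Technical Lemmas}
We collect the standard facts used in the proofs.
\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] (Le Cam) Suppose that two instances have different best arms, and that the laws of the reports are at total variation distance at most $\tau$. Then every server rule errs with probability at least $(1-\tau)/2$ on one of them.
\item[(b)] (Chernoff) If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\Pr[|\sqrt{\hat p}-\sqrt p|>r]\le2e^{-nr^2}$. This is the Chernoff bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.
\item[(c)] (Sauer) Half-spaces cut at most $\sum_{i\le d+1}\binom Ki\le K^{d+1}+1$ subsets from $K$ points of $\R^d$.
\item[(d)] (Efron--Stein) If $g$ has independent coordinates and $Z_j$ does not depend on $g_j$, then $\Var Z(g)\le\sum_j\E(Z(g)-Z_j(g))^2$.
\item[(e)] (Pr\'ekopa) A nonzero linear function of a vector with log-concave density has a log-concave distribution function.
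\end{enumerate}
\end{lemma}

\section{Missing proofs of Section \ref{sec:halving}}\label{app:halving}
\subsection{Proof of Lemma \ref{lem:reduce}}
\begin{proof}
Every arm lies on a coordinate axis, so $V(\pi)$ is diagonal. Suppose that the active arms occupy $k$ axes. If an axis has total weight $x$, its longest active arm $a$ has $\|a\|^2_{V(\pi)^{-1}}\ge1/x$, with equality only if all that weight is on $a$. Hence the G-optimal design is uniform on the $k$ longest arms, one from each axis. Their estimates are independent with variance $k/N$. Every active arm therefore has an estimate of variance at most $3n/N=3\sigma^2$.

Let $\mathcal E$ be the event that, in every round with at least $4n$ active arms, every active arm has estimation error at most $L\delta_0\sigma/3$. There are at most $2K$ pairs of a round and an active arm. So $\Pr[\mathcal E^c]\le4K\exp\{-L^2\delta_0^2/54\}$.

In units of $\sigma$, the contenders have means at least $L$, the fillers have means in $(-L,0)$, and $-Le_2$ has mean $-L(L+\gamma)$. These are $4n$ arms. The mean of $-Le_1$ is $-L(L+\gamma)-L\delta$. The padding arms have means at most $-2L^2\le-L(L+\gamma)-L$. On $\mathcal E$, the first $4n$ arms thus beat all others, and they form the active set when $4n$ arms remain.

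In that round, the design is uniform on $e_1,-Le_2,e_3,\dots,e_{3n}$. Divide the estimates of the contenders by $\sigma$ and subtract $L$. They then have the law of the scores in round $0$ of the race. On $\mathcal E$, the survivors are the top $2n$ contenders. In the $r$th round after that, $2^{2-r}n$ contenders are active, and their estimates have variance $2^{2-r}\sigma^2$. So the hub and the race can be coupled to have the same winner on $\mathcal E$. The last round has two contenders, and the reported variance is $2/N$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:race}}
\begin{proof}
We use the Markov argument of \cite{karnin,AB}. Suppose that an arm's mean exceeds all other active means by at least $x$, and that all variances are at most $s^2$. Each other arm beats it with probability at most $e^{-x^2/(4s^2)}$. It is removed only if at least half of the active arms beat it. Hence
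\begin{equation}\label{eq:markov}
\Pr[\text{it is removed in this round}]\le2e^{-x^2/(4s^2)}.
\end{equation}
This gives $1-q_1(10)\le2e^{-100/12}+\sum_{r\ge1}2e^{-100\cdot2^r/16}<1/2$. It remains to prove the first inequality.

\medskip\noindent\textit{The case $n=1$.} Take $\gamma=0$, and first set $\delta=0$ and $1/L=0$. Round $0$ removes one of three arms. It removes $e_2$ exactly when both other scores are positive, which has probability $1/4$. By symmetry, it removes $e_1$ with probability $3/8$. The last round is a fair coin, so $q_2=3/8$ and $q_1=5/16$. Ties have probability zero, so these probabilities are continuous in $(\delta,1/L)$. Thus $q_2-q_1\ge1/32$ for all small $\delta$ and large $L$.

\medskip\noindent\textit{The case of large $n$.} Let $\Phi(z)=2/3$, and put
\[
F_R(x)=\prod_{r=1}^R\Phi(2^{r/2-1}x),\qquad F(x)=\lim_{R\to\infty}F_R(x).
\]
The function $F$ is positive and continuous on $(0,\infty)$. Also $F(x)\to0$ as $x\downarrow0$, since $F\le F_R$ and $F_R(0)=2^{-R}$.

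Fix $\gamma,\delta>0$ and $R$, and let $n$ and $L$ tend to infinity. In each round, the scores of the active arms other than $e_1,e_2$ are i.i.d. By the law of large numbers, the survival cutoff tends in probability to $-\sqrt3z$ in round $0$ and to $0$ in rounds $1,\dots,R$. The score of $e_2$ in round $0$ tends to $\gamma>-\sqrt3z$. Let $E_j$ be the event that $e_j$ survives rounds $0,\dots,R$. Then $E_1$ and $E_2$ are asymptotically independent, with
\[
\Pr[E_1]\to\Phi\big(z+(\gamma+\delta)/\sqrt3\big)F_R(\gamma+\delta),\qquad\Pr[E_2]\to F_R(\gamma).
\]
Clearly $q_1\le\Pr[E_1]$. By (\ref{eq:markov}), $q_2\ge\Pr[E_2\setminus E_1]-\sum_{r>R}2e^{-2^r\gamma^2/16}$. Letting $R\to\infty$, we obtain
\[
\liminf_{n,L\to\infty}(q_2-q_1)\ge F(\gamma)-(1+F(\gamma))\,\Phi\big(z+(\gamma+\delta)/\sqrt3\big)F(\gamma+\delta).
\]
At $\delta=0$, the right side is $F(\gamma)\big[1-(1+F(\gamma))\Phi(z+\gamma/\sqrt3)\big]$. The bracket tends to $1/3$ as $\gamma\downarrow0$. Fix $\gamma\in(0,1]$ that makes it positive. The right side is then positive for all small $\delta$. Choose $\delta_0$ small enough for both cases, and then choose $c_0$, $L_0$ and $n_0$.
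\end{proof}

\section{Missing proofs of Section \ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma \ref{lem:smallball}}
\begin{proof}
Let $V=NV(\pi)$, and let the columns of $U$ be an orthonormal basis of $\one^\perp$. Every arm has $\|U^\top a\|^2\le1-1/d$. So $U^\top VU$ has trace at most $N(d-1)/d$, and hence determinant at most $(N/d)^{d-1}$. The covariance of $U^\top\xi$ is $U^\top V^{-1}U\succeq(U^\top VU)^{-1}$. The density of $U^\top\xi$ is therefore at most $(N/(2\pi d))^{(d-1)/2}$.

The set $\{x\in\one^\perp:\max_jx_j\le r\}$ is congruent to the simplex $\{y\ge0:\sum_jy_j=dr\}$. Its volume is $\sqrt d\,(dr)^{d-1}/(d-1)!$, which is at most $e^dr^{d-1}/\sqrt{2\pi}$ by Stirling's formula. Since $e/\sqrt{2\pi}<1.1$,
\begin{equation}\label{eq:simplex}
\Pr[\Gamma\le r]\le1.1^d\big(r\sqrt{N/d}\big)^{d-1}.
\end{equation}

Next we control $\bar\xi$. All arms have nonnegative entries, so $\nu=V\one/(\one^\top V\one)$ is a probability vector. Put $\tau=\ip{\nu}{\xi}$. Since $U^\top V^{-1}\nu=0$, the variable $\tau$ is independent of $U^\top\xi$, and so of $\Gamma$. All arms have $\ip{a}{\one}\ge1/2$, so $\Var\tau=1/(\one^\top V\one)\le4$.

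The numbers $\xi_j-\bar\xi$ sum to zero and are at most $\Gamma$. Each has absolute value at most $d\Gamma$, and hence $|\bar\xi|\le|\tau|+d\Gamma$. As $\Delta\le1$, the event in the lemma implies
\[
0.8\,\Gamma\le\Delta\big(1+|\tau|/(10d)\big).
\]
The $L^{d-1}$ norm of $1+|\tau|/(10d)$ is at most $1+2\sqrt d/(10d)\le1.2$. Conditioning on $\tau$ and using (\ref{eq:simplex}), we bound the probability by $1.1^d(1.5\Delta\sqrt{N/d})^{d-1}$. This is at most $(2\Delta\sqrt{N/d})^{d-1}$, because $1.1^d\le1.21^{d-1}$.
\end{proof}

\section{Missing proofs of Section \ref{sec:upper}}\label{app:upper}
If $d=2$, we add a zero coordinate to all vectors, which changes no law of a winner. So assume $d\ge3$, and thus $\kappa=d-1\ge2$. In this appendix, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

Let $\A$ lie in the closed unit ball, and let $w=u-v\ne0$. Define
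\[
\phi(x)=\max\{\ip{w}{a}:a\text{ maximizes }\ip{x}{\cdot}\text{ on }\A\},\qquad X_s=\{x:\phi(x)>s\}.
\]
In particular, $\phi(0)=\max_a\ip wa$. For all $\alpha>0$ and $x,\xi\in\R^d$,
\begin{equation}\label{eq:mono}
\phi(\alpha x)=\phi(x),\qquad\phi(x+\alpha w+\xi)\ge\phi(x)-2\|\xi\|/\alpha .
\end{equation}
For the second relation, maximizers $a$ at $x$ and $a'$ at $x+\alpha w+\xi$ satisfy $\ip{a'-a}{\alpha w+\xi}\ge0$ and $\|a'-a\|\le2$. So $X_s$ is a cone that is closed under moving in the direction $w$. Put
\[
P_u(s)=\Pr[u+g\in X_s],\qquad P_v(s)=\Pr[v+g\in X_s],\qquad\eta=\sup_s\big(\sqrt{P_u(s)}-\sqrt{P_v(s)}\big).
\]
Then $P_v\le P_u$, both are nonincreasing, and $\eta\le\dist(p_u,p_v)$.

\begin{lemma}\label{lem:onesided}
Let $0<\rho\le1$. Suppose that $P_v(s_0)\le1/2$ and that $X_{s_0+4\rho}$ contains a ball $B(u',\rho)$ with $\|u'-u\|\le1$. Then $\eta^2\ge c\rho^{\kappa}$.
\end{lemma}

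\subsection{Proof of Lemma \ref{lem:sep}}
\begin{proof}
Let $a'\ne a^*$ maximize $\ip{v}{\cdot}$. Put $\rho=\eps/16$ and $s_0=\ip{w}{a^*}-6\rho$. On $B(u,\rho)$ the only maximizer is $a^*$, so this ball lies in $X_{s_0+4\rho}$. If $P_v(s_0)\le1/2$, Lemma \ref{lem:onesided} finishes the proof.

Otherwise $P_u(s_0)>1/2$, and so $p_u\{a:\ip{-w}{a}>-s_0\}\le1/2$. Let $v'=v+\rho(a'-a^*)/\|a'-a^*\|$. A point $v+\xi$ of $B(v',\rho)$ has $\|\xi\|\le2\rho$ and $\ip{a'-a^*}{\xi}>0$. Every maximizer $a$ at this point therefore differs from $a^*$, and it satisfies $\ip{v}{a-a^*}\ge-4\rho$. Since $\ip{u}{a-a^*}\le-16\rho$, we get $\ip{w}{a}\le s_0-6\rho$. Now apply Lemma \ref{lem:onesided} with $u$ and $v$ exchanged, with $-s_0$ for $s_0$, and with $v'$ for $u'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:onesided}}
\begin{proof}
We may assume $\eta\le1/10$. Then $P_u(s_0)\le(2^{-1/2}+1/10)^2\le2/3$. For all $s$,
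\begin{equation}\label{eq:diff}
P_u(s)-P_v(s)\le2\eta\sqrt{P_u(s)}.
\end{equation}

\noindent\textit{Step 1: an inequality along lines.} Let $s_0\le s\le s_0+\rho$ and $0<\delta\le\rho$. The hypotheses give $\min_a\ip wa\le s<\max_a\ip wa$. So the polytope
\[
\mathcal K=\{a\in\conv\A:s\le\ip wa\le s+\delta\}
\]
is nonempty. Its support function $h(x)=\max_{a\in\mathcal K}\ip xa$ is convex and $1$-Lipschitz. Define
\[
f(x)=\min\{\delta,(\phi(x)-s)_+\},\qquad D(x)=f(x)-f(x-w),\qquad\psi(x)=h(x)-h(x-w)-s .
\]
For almost every $x$, the function $\ip{x}{\cdot}$ has a unique maximizer on $\conv\A$, and its maximizer on $\mathcal K$ is $\nabla h(x)$. If the two differ, the objective increases along the segment from the latter to the former, so this segment must leave $\mathcal K$ at once. Thus $\ip{w}{\nabla h(x)}$ is the point of $[s,s+\delta]$ nearest to $\phi(x)$, which is $s+f(x)$. By convexity,
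\begin{equation}\label{eq:sandwich}
0\le f(x-w)\le\psi(x)\le f(x)\qquad\text{for almost every }x.
\end{equation}

Fix a unit vector $e$. We claim that on almost every line parallel to $e$, for all $x$ on the line and all $\ell>0$,
\begin{equation}\label{eq:line}
\big(\psi(x+\ell e)-\psi(x)\big)^2\le2\int_0^\ell D(x+re)\,dr .
\end{equation}
First let $h$ be any smooth convex $1$-Lipschitz function, with $D(x)=\ip{w}{\nabla h(x)-\nabla h(x-w)}$. Writing $Q=\nabla^2h(x+re-\tau w)\succeq0$, we have
\[
\psi(x+\ell e)-\psi(x)=\int_0^\ell\!\!\int_0^1e^\top Qw\,d\tau\,dr .
\]
Here $\int_0^\ell e^\top Qe\,dr\le2$ and $\int_0^1w^\top Qw\,d\tau=D(x+re)$. The Cauchy--Schwarz inequality gives (\ref{eq:line}). For our $h$, apply this to its mollifications. They converge to $h$, and their gradients converge boundedly wherever $h$ is differentiable. By Fubini's theorem, we may pass to the limit on almost every line.

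Apply Lemma \ref{lem:tools}(d) with $Z_j=\psi(u+g-g_je_j)$, and use (\ref{eq:line}). A number $r$ lies between $0$ and $g_j$ with probability $\Phi(-|r|)$. This is at most $\sqrt{\pi/2}$ times the normal density at $r$. Therefore
\begin{equation}\label{eq:poincare}
\Var\psi(u+g)\le3d\;\E D(u+g).
\end{equation}
Moreover, by (\ref{eq:diff}),
\begin{equation}\label{eq:energy}
\E D(u+g)=\int_s^{s+\delta}\big(P_u(r)-P_v(r)\big)\,dr\le2\eta\delta\sqrt{P_u(s)}.
\end{equation}

\noindent\textit{Step 2: decay above the median.} By (\ref{eq:sandwich}), $\psi(u+g)$ is nonzero with probability at most $P_u(s)\le2/3$. By Cauchy--Schwarz, its variance is at least one third of its second moment. Again by (\ref{eq:sandwich}), that moment is at least $\delta^2P_v(s+\delta)$. Now (\ref{eq:poincare}) and (\ref{eq:energy}) give $\delta^2P_v(s+\delta)\le18d\,\eta\delta\sqrt{P_u(s)}$. With (\ref{eq:diff}) and $\delta\le1$,
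\[
\delta^2P_u(s+\delta)\le20d\,\eta\,\delta\sqrt{P_u(s)}.
\]
Let $\Lambda=\sup_{0<r\le\rho}r\sqrt{P_u(s_0+r)}$, which is finite. Taking $\delta=r/2$ and $s=s_0+r/2$ yields $\Lambda^2\le80d\,\eta\Lambda$. Hence
\begin{equation}\label{eq:decay}
\rho\sqrt{P_u(s_0+\rho)}\le80d\,\eta .
\end{equation}

\noindent\textit{Step 3: a tube suffices.} By a \emph{tube} we mean a segment of length $1/2$, orthogonal to $w$ and lying within distance $5$ of $u$, whose open $\rho/2$-neighborhood is contained in $X_{s_0+2\rho}$. Suppose that there is a tube. Moving its neighborhood in the direction $w$, we find a box in $X_{s_0+2\rho}$ with two sides of length $1/2$ and $d-2$ sides of length $\rho/\sqrt d$.

Use Step 1 with $s=s_0+\rho$ and $\delta=\rho$, so that $f=\rho$ on the box. Fix a short side. Extend each chord of the box parallel to this side to a concentric segment $I$ of length $1$. For almost every such segment, one of the following holds.
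\begin{itemize}
\item $\psi\le\rho/2$ on the whole chord. Then $D\ge f-\psi\ge\rho/2$ almost everywhere on the chord, and $\int_ID\ge\rho^2/(2\sqrt d)$.
\item $\psi>\rho/2$ at one point of $I$ and $\psi\le0$ at another. Then $\int_ID\ge\rho^2/8$ by (\ref{eq:line}).
\item $\psi>0$ on all of $I$. Then almost every point of $I$ lies in $X_s$, by (\ref{eq:sandwich}).
\end{itemize}
In all three cases, $\int_I(D+\rho^21_{X_s})\ge c\rho^2$. The cross-section of the box has measure $c\rho^{d-3}$. All the segments lie in $B(u,8)$, where the density of $u+g$ is at least $c$. Therefore
\[
c\rho^{d-1}\le\E D(u+g)+\rho^2P_u(s_0+\rho).
\]
By (\ref{eq:energy}) and (\ref{eq:decay}), the right side is at most $C\eta^2$, as desired. From now on, we assume that there is no tube.\\

\noindent\textit{Step 4: the geometry when there is no tube.} Use orthogonal coordinates $(y,z)\in\R^{\kappa}\times\R$ in which $w=(0,t)$ with $t>0$. Write
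\[
v=(y_0,z_0),\qquad u=(y_0,z_1),\qquad u'=(y',z'),\qquad z_1=z_0+t .
\]
By (\ref{eq:mono}), $X_{s_0+4\rho}$ contains $B((\alpha y',z'),\alpha\rho)$ whenever $\alpha>0$ and $\alpha z'\le z'$. If $z'\le0$, the values $\alpha\ge1$ give a tube. Indeed, the centers fill a ray from $u'$ when $y'\ne0$, and the balls cover $\R^d$ when $y'=0$. If $z'>0$ and $\|y'\|\ge1$, the values $\alpha\in[1/2,1]$ give a tube. Hence $z'>0$ and $\|y'\|<1$, and so
\[
\|y_0\|\le2,\qquad\bar z:=z_1+2\ge1 .
\]

Now fix $s=s_0+3\rho$, and let $\omega\in\R^\kappa$ be a unit vector. Suppose that $(r\omega,z_0+1)\in X_s$ for all $r\in[1,2]$. By (\ref{eq:mono}) with $\alpha=1$, the translate of this segment by $w$ would contain a tube. So $(r_\omega\omega,z_0+1)\notin X_s$ for some $r_\omega\in[1,2]$.

Put $\zeta=\zeta(\omega)=\inf\{z:(\omega,z)\in X_s\}$. By (\ref{eq:mono}), for $r>0$ the point $(r\omega,z)$ is in $X_s$ if $z>r\zeta$, and is outside it if $z<r\zeta$. Thus
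\begin{equation}\label{eq:zeta}
r_\omega\zeta\ge z_0+1 .
\end{equation}
Also $\zeta<\infty$, by (\ref{eq:mono}) at $x=0$ and $\phi(0)>s$.\\

\noindent\textit{Step 5: growth from $v$ to $u$.} Let $\lambda=\min\{1,t/\bar z\}$. We claim that
\begin{equation}\label{eq:growth}
\eta\ge c\lambda\sqrt{P_u(s)}.
\end{equation}
Write $g=(g',Z)$, and $y_0+g'=R\omega$ in polar coordinates. Condition on $\omega$. Then $R$ is independent of $Z$, with density proportional to $r^{\kappa-1}\exp\{-r^2/2+r\ip{\omega}{y_0}\}$ on $(0,\infty)$. This density is log-concave. Since $\|y_0\|\le2$, it is at most $Cr^{\kappa-1}$ everywhere and at least $cr^{\kappa-1}$ on $(0,3]$.

Let $G$ be the conditional distribution function of $W=\zeta R-Z$. It is positive, and it is log-concave by Lemma \ref{lem:tools}(e). The averages of $G(z_0)$ and $G(z_1)$ over $\omega$ are $P_v(s)$ and $P_u(s)$. We first show that
\begin{equation}\label{eq:double}
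G(4\bar z)-G(z_0)\ge c\,G(z_0).
\end{equation}
In each of the following cases, the stated range of $R$ together with $|Z|<1$ forces $z_0<W<4\bar z$.
\begin{itemize}
\item If $\zeta<0$, take $R\le1$. Then $z_0+1\le\zeta R\le0$ by (\ref{eq:zeta}). The event has probability at least $c$.
\item If $0\le\zeta\le\bar z$, take $2\le R\le3$. Then $z_0+1\le\zeta R\le3\bar z$ by (\ref{eq:zeta}). The event has probability at least $c$.
\item If $\zeta>\bar z$, take $\bar z\le\zeta R\le2\bar z$. The event has probability at least $c(\bar z/\zeta)^\kappa$, while
\[
G(z_0)\le\Pr\big[\zeta R\le\bar z(1+|Z|)\,\big|\,\omega\big]\le C(\bar z/\zeta)^\kappa .
\]
\end{itemize}
This proves (\ref{eq:double}). We have $z_0<z_1<4\bar z$ and $4\bar z-z_0=t+3\bar z+2\le t+5\bar z$. Concavity of $\log G$ now gives
\[
\log\frac{G(z_1)}{G(z_0)}\ge\frac{t}{t+5\bar z}\,\log\frac{G(4\bar z)}{G(z_0)}\ge c\lambda .
\]
Averaging over $\omega$, we get $P_v(s)\le e^{-c\lambda}P_u(s)$. This implies (\ref{eq:growth}).\\

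\noindent\textit{Step 6: the volume of the cone.} We finally show that
\begin{equation}\label{eq:volume}
P_u(s)\ge c\min\{1,\rho/\lambda\}^{\kappa}.
\end{equation}
If $\lambda=1$, this holds because $X_s$ contains the cylinder $\{\|y-y'\|<\rho,\ z\ge z'\}$. Suppose that $\lambda=t/\bar z<1$. For $z\ge\bar z$ and $\|y\|\le\rho/(2\lambda)$, relation (\ref{eq:mono}) at $x=0$ with $\alpha=z/t$ gives
\[
\phi(y,z)\ge\phi(0)-2\lambda\|y\|>s_0+4\rho-\rho=s .
\]
So $X_s$ contains this cylinder. Since $\|y_0\|\le2$ and $\bar z=z_1+2$, the bound (\ref{eq:volume}) follows.

If $\lambda\ge\rho$, then (\ref{eq:growth}) and (\ref{eq:volume}) give $\eta^2\ge c\lambda^{2-\kappa}\rho^\kappa\ge c\rho^\kappa$. If $\lambda<\rho$, then $P_u(s_0+\rho)\ge P_u(s)\ge c$, and (\ref{eq:decay}) gives $\eta^2\ge c\rho^2\ge c\rho^\kappa$, as claimed.
\end{proof}

\end{document}
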